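# ONE NEURON ENDS THE KERNEL REGIME: WIDE RELU NETWORKS WITH ZERO INITIAL BIASES ON CUBIC HERMITE TARGETS IN DIMENSION $d\ge5$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines when a wide shallow ReLU network stops following its Neural Tangent Kernel (NTK), for degree-3 Hermite targets on Gaussian inputs in fixed dimension $d\ge5$. The network has width $m$, NTK parameterization, Gaussian initial weights and trainable biases that start at zero. It is centered and trained by gradient flow on the population squared loss. Its initial kernel has a null space, so the frozen network misses a fixed part of the target at every width. We prove that the evolving network follows the infinite-width kernel prediction during a long plateau, and then reaches a width-independent correlation with the missing part. The time of this event is asymptotic to an explicit function of the initial weights of one neuron. Divided by $m^{1-2/d}$, it converges to a Weibull law with shape $d/2$ and explicit scale. It therefore stays random as the width grows, and deleting that one neuron changes it at leading order. The tangent kernel is still within $o(1)$ of its limit when the event occurs. The law extends to odd polynomial targets satisfying an explicit sign condition, and for all other odd polynomials no escape occurs on this time scale. We do not determine the final loss.

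## 1 INTRODUCTION

A wide network in NTK parameterization initially trains like a linear model with a deterministic kernel (Jacot et al., 2018; Chizat et al., 2019). The spectrum of that kernel determines what is learned first, which is the usual explanation of spectral bias. This description applies when the training time is fixed and the width tends to infinity. It leaves open how long a given network obeys it, and what ends it.

Anonymous (2027) studies the moving kernel of a shallow ReLU network whose biases start at zero, and identifies a theory of this regime as an open problem. One of its experiments trains a centered network on a degree-3 Hermite target with Gaussian inputs in $\mathbb R^5$. The evolving network beats the frozen one at every width tested, whereas on the circle the advantage disappears with width. That paper reports a correlation between lower loss and growth of the lowest spectral blocks of the kernel, and leaves the cause open.

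We analyze the population version of this experiment at large width. The frozen kernel cannot represent between 31% and 49% of the squared norm of the target. While the network fits the representable part, each bias moves by about $m^{-1/2}$. The missing part then exerts a force quadratic in the bias. This force is negligible for a typical neuron, but it makes a neuron with an unusually short weight vector run away. The first neuron to do so ends the kernel regime. The relevant statistic of the initialization is thus a minimum over neurons, and no law of large numbers applies to it.

**Contributions.** All results concern the model of Section 3.1, with $d\ge5$ and an odd polynomial target.

- **The plateau (Section 4).** On the time scale $m^{1-2/d}$, the network stays within $m^{-1/2}$ of the kernel prediction, up to logarithms, until an explicit random time $t_*$.
- **The escape law (Section 5.1).** Under a sign condition satisfied by every nonzero degree-3 Hermite target, the network acquires a constant correlation with the missing part at time $(1+o(1))t_*$. This time has a Weibull limit.
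- **The cause (Sections 5.2 and 5.3).** Under the same condition, deleting the triggering neuron postpones the escape until the next neuron's time. All spectral strengths change by $o(1)$ up to the escape.

## 2 Related work

**Duration of the kernel regime.** For models with Lipschitz Jacobian, Boix-Adserà & Littwin (2023) sharpen Chizat et al. (2019) and obtain worst-case tight bounds on the time for which linearization is valid. In the present scaling their horizon corresponds to $\sqrt m$. Bowman & Montúfar (2022) control trajectories in function space up to a stopping time. We find the leading-order lifetime for a specific nonsmooth model, and it is polynomially longer than $\sqrt m$. Bai & Lee (2020) and Nichani et al. (2022) leave the kernel regime by adding randomization or regularization. Here the gradient flow is unmodified.

**Zero biases and null spaces.** The parity structure of ReLU kernels is well known (Bach, 2017; Basri et al., 2019). The closest work is Holzmüller & Steinwart (2022). They prove, for a class of one-dimensional problems, that gradient descent from zero biases stays affine on each half-line. They also observe that small input weights make kinks move quickly. Our result quantifies an escape caused by such weights on full-dimensional data.

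**Lucky neurons.** Escape times governed by the first nonzero Taylor coefficient of a correlation appear in Ben Arous et al. (2021). Selection of favorably initialized neurons appears in Edelman et al. (2023), and in the small-initialization theories of Boursier et al. (2022) and Kunin et al. (2025). In our setting the dimension is fixed, the initialization is large, and the selected neuron interacts with $m-1$ others that are fitting the target. The last step of our proof, which traps a neuron in a superlevel set until it grows exponentially, follows Chizat & Bach (2018) and Wojtowytsch (2020).

## 3 Setup and the infinite-width reference

### 3.1 Network, inputs, and dynamics

Fix $d\ge5$ and an odd polynomial $y$ on $\mathbb R^d$. Inner products and norms of functions are those of $L^2(\mathcal N(0,I_d))$. Write $X=(x,1)$, $v_i=(w_i,b_i)$, $\theta_i=(a_i,v_i)$ and $\sigma(r)=\max\{r,0\}$. The centered network is

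$$f_t(x)=\frac1{\sqrt m}\sum_{i=1}^m\big[a_i(t)\,\sigma(v_i(t)\cdot X)-a_i(0)\,\sigma(v_i(0)\cdot X)\big].$$

The initial parameters are independent, with

$$a_i^0:=a_i(0)\sim\mathcal N(0,1),\qquad w_i(0)=\rho_i\omega_i\sim\mathcal N(0,I_d),\qquad b_i(0)=0 .$$

Here $\rho_i>0$ and $\omega_i\in S:=S^{d-1}$. The sphere carries its uniform probability measure, and we identify $\omega\in S$ with $(\omega,0)\in\mathbb R^{d+1}$. For $g\in L^2$ and $v\neq0$, put

$$\phi_v=X\,\mathbf 1\{v\cdot X>0\},\qquad U_g(v)=\langle g,\sigma(v\cdot X)\rangle,\qquad G_g(v)=\langle g,\phi_v\rangle=\nabla U_g(v).$$

The field $G_g$ is homogeneous of degree zero, $|G_g|\le\|g\|$, and $U_g(v)=v\cdot G_g(v)$.

Let $e_t=y-f_t$ and $\mathcal L(t)=\frac12\|e_t\|^2$. Gradient flow is

$$\dot a_i=m^{-1/2}\,v_i\cdot F_i,\qquad \dot v_i=m^{-1/2}a_iF_i,\qquad F_i=G_{e_t}(v_i).\tag{1}$$

If some $v_i$ vanishes, its indicator may be replaced by any measurable function with values in $[0,1]$. Our results hold for every absolutely continuous solution. With $M_i=a_i^2I+v_iv_i^\top$, the tangent operator and the output obey

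$$T_tg=\frac1m\sum_i\phi_{v_i}^\top M_iG_g(v_i),\qquad \dot f_t=T_te_t,\qquad \dot{\mathcal L}=-|\dot\theta|^2.\tag{2}$$

In particular $|\theta(t)-\theta(0)|^2\le t\mathcal L(0)$. Each $a_i^2-|v_i|^2$ is conserved. The *frozen* dynamics uses $T_0$ in place of $T_t$.

### 3.2 The limiting kernel and its null space

Let $T_\infty=\mathbb ET_0$. The infinite-width kernel prediction is $\bar f_t=(I-e^{-tT_\infty})y$. Write $x=Ru$ with $R=|x|$, and let $\mathcal H_\ell$ denote the spherical harmonics of degree $\ell$ in $u$. Define $V=\bigoplus_\ell V_\ell$, where

$$V_\ell=\begin{cases}\mathcal H_\ell+R\,\mathcal H_\ell,&\ell=0,1,\\ R\,\mathcal H_\ell,&\ell\ge2\text{ even},\\ \mathcal H_\ell,&\ell\ge3\text{ odd}.\end{cases}$$

Let $k_\ell$ and $\sigma_\ell$ be the eigenvalues on $\mathcal H_\ell$ of spherical convolution with $\mathbf 1\{\omega\cdot u>0\}$ and $\sigma(\omega\cdot u)$. Their classical values (see Bach, 2017, Appendix D) are

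$$|k_\ell|=C_d\frac{\Gamma(\frac\ell2)}{\Gamma(\frac{\ell+d}2)}\quad(\ell\text{ odd}),\qquad|\sigma_\ell|=C_d'\frac{\Gamma(\frac{\ell-1}2)}{\Gamma(\frac{\ell+d+1}2)}\quad(\ell\ge2\text{ even}).\tag{3}$$

**Proposition 1** (Range and spectrum). *The ranges of $T_0$ and $T_\infty$ lie in $V$. The operator $T_\infty$ preserves each $V_\ell$ and is positive definite there. For $\ell\ge2$ it acts as the scalar*

$$\lambda_\ell=k_\ell^2\quad(\ell\text{ odd}),\qquad\lambda_\ell=d\,\sigma_\ell^2\big(\ell(\ell+d-2)+d+1\big)\quad(\ell\text{ even}).$$

Let $P$ be the orthogonal projection onto $V$, and set $z=y-Py$. A frozen network is orthogonal to $z$ at every width and every time. Its loss is therefore at least

$$\mathcal L_{\rm fr}=\tfrac12\|z\|^2 .$$

### 3.3 Two functions of the target

The function $Py$ lies in finitely many $V_\ell$, so $p=T_\infty^{-1}Py\in V$ is well defined. Set

$$s(\omega)=\langle p,\mathbf 1\{\omega\cdot x>0\}\rangle,\qquad c(\omega)=\tfrac12\,\partial_b^3U_z(\omega,0),$$

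$$\nu=\frac{\Gamma(\frac{d+1}2)}{\sqrt\pi\,\Gamma(\frac d2+1)}\int_S\big(c(\omega)s(\omega)\big)_+^{d/2}\,d\omega.\tag{4}$$

Thus $\nu>0$ exactly when $cs$ is positive somewhere. Both $s$ and $c$ are linear in $y$, so the next formula computes them for every odd polynomial.

**Proposition 2** (Explicit coefficients). *Let $y=g(R)Y(u)$ with $Y\in\mathcal H_\ell$ and $\ell$ odd, and write $Py=(A+BR)Y$. Then*

$$s=\frac A{k_\ell}Y,\qquad c=-\frac{\ell(\ell+d-2)}2\,k_\ell\;\mathbb E\Big[\frac{g(R)-A-BR}{R^2}\Big]\,Y.$$

*Every nonzero linear combination of Hermite polynomials of total degree 3 has $\nu>0$. For $d=5$ it also has $0.31<\|z\|^2/\|y\|^2<0.49$. The target $(d+4-|x|^2)x_1x_2x_3$ has $z\ne0$ and $\nu=0$.*

Proofs are in Appendix A.

## 4 The plateau at finite width

We first give the heuristic that identifies the time scale. Fitting $Py$ moves bias $i$ to approximately $a_i^0s(\omega_i)/\sqrt m$. The residual is then close to $z$, and (1) becomes approximately

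$$\dot b_i=\frac{a_i^0\,c(\omega_i)}{\sqrt m\,\rho_i^2}\,b_i^2 .$$

The solution of this scalar equation blows up at time

$$t_i=\frac{m\rho_i^2}{(a_i^0)^2\,c(\omega_i)s(\omega_i)}\quad\text{if }c(\omega_i)s(\omega_i)>0,\qquad t_i=\infty\quad\text{otherwise}.\tag{5}$$

The smallest $\rho_i$ has order $m^{-1/d}$, which motivates the definitions

$$t_*=\min_it_i,\qquad H=m^{1-2/d}.$$

**Theorem 3** (Plateau). *Let $d\ge5$ and let $y$ be an odd polynomial. There is $C=C(y,d)$ such that for all $\tau>0$ and $\varepsilon\in(0,1)$, with probability tending to one,*

$$\|f_t-\bar f_t\|\le\frac{(\log m)^C}{\sqrt m}\qquad\text{for all }t\le\min\{\tau H,(1-\varepsilon)t_*\}.$$

The difficulty is that the force driving the decisive neuron has size $1/H$. This is much smaller than the bound $m^{-1/2}$ on the finite-width error in the residual, so an $L^2$ estimate cannot justify (5). We prove instead that the time-integrated error in the force is small uniformly over directions (Proposition 10). The proof uses the spatial localization of the kernel flow on the sphere of weights, and occupies Appendices B to D.

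## 5 The escape from the kernel regime

### 5.1 The limit law

Define the time of weak recovery of the missing part by

$$\mathcal T_\eta=\inf\{t:\langle f_t,z\rangle\ge\eta\}.$$

For the frozen network this time is infinite for every $\eta>0$.

**Theorem 4** (Escape time). *Let $d\ge5$ and let $y$ be an odd polynomial.*

*(a) If $\nu>0$, there is $\eta_0=\eta_0(y,d)>0$ such that for every fixed $\eta\in(0,\eta_0]$,*

$$\frac{\mathcal T_\eta}{t_*}\to1\ \text{ in probability},\qquad\mathbb P\big(\mathcal T_\eta>\tau\,m^{1-2/d}\big)\to\exp(-\nu\tau^{d/2})\quad(\tau>0).$$

*Moreover, for every $\varepsilon>0$, with probability tending to one,*

$$\mathcal L(t)\le\mathcal L_{\rm fr}-\frac{\eta_0}{\sqrt m\log m}\qquad\text{for all }t\ge(1+\varepsilon)t_*.$$

*(b) If $\nu=0$, then $\mathcal T_\eta/m^{1-2/d}\to\infty$ in probability for every $\eta>0$.*

For example, take $d=5$ and $y=x_1x_2x_3$. Proposition 2 gives $c(\omega)s(\omega)=\frac{768}{\pi}\,y(\omega)^2$, so

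$$\mathcal T_\eta=(1+o_{\mathbb P}(1))\,\frac{\pi m}{768}\,\min_i\frac{\rho_i^2}{(a_i^0)^2\,y(\omega_i)^2}.$$

This time has order $m^{3/5}$ and can be computed before training starts.

### 5.2 The role of one neuron

Let $t_{(1)}\le t_{(2)}\le\cdots$ be the times (5) in increasing order.

**Corollary 5** (Trigger and deletion). *Assume the setting of Theorem 4(a).*

*(a) For every $\varepsilon>0$, with probability tending to one, there is a time within $\varepsilon t_*$ of $t_*$ at which the neuron attaining $t_*$ has $|b|\ge\eta_0|v|>0$, while every other neuron is within $m^{-1/2}\log m$ of its initialization.*

*(b) Fix $k$ and delete, before training, the $k$ neurons with the smallest $t_i$. Then $\mathcal T_\eta/t_{(k+1)}\to1$ in probability, and $\nu(\mathcal T_\eta/H)^{d/2}$ converges to a $\mathrm{Gamma}(k+1,1)$ variable.*

### 5.3 Spectral strength at the escape

Anonymous (2027) defines the spectral strength of a block as the mean eigenvalue of the tangent operator compressed to that block.

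**Proposition 6** (The kernel barely moves). *There is $C=C(y,d)$ such that for every $\tau>0$, with probability tending to one,*

$$\sup_{t\le\tau H}\|T_t-T_\infty\|_{\rm op}\le(\log m)^C\,m^{-1/(2d)}.$$

Every spectral strength is therefore asymptotically unchanged at $\mathcal T_\eta$. At large width, the network leaves the kernel prediction and passes below the frozen loss floor without any macroscopic strengthening of the low-degree blocks.

## 6 Discussion and Conclusion

For degree-3 Hermite targets in dimension $d\ge5$, the network studied here follows a deterministic kernel flow for a random length of time. The kernel concentrates because it is an average over neurons. Its lifetime does not, because it is a minimum over neurons.

The theorems stop at weak recovery. We prove a constant correlation with $z$ at the escape, but only a vanishing margin below the frozen loss floor. Whether the loss then falls by a constant, or tends to zero, remains open.

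The assumptions matter. Zero initial biases create the null space, and oddness of the target removes the force linear in the bias. The condition $d\ge5$ makes the final growth phase, of length $O(\sqrt m\log m)$, negligible against $H$. These two scales are not separated at the widths used by Anonymous (2027), whose runs also use finite samples and discrete steps. Our results describe the large-width population model and are not a numerical prediction for those runs.

### REPRODUCIBILITY STATEMENT

The paper reports no experiments. The appendices prove all numbered results and state the external results they use.

## REFERENCES

Anonymous. Spectral bias in the evolving neural tangent kernel at finite width. Under review at ICLR, 2027.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

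R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.

E. Boix-Adserà and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

E. Boursier, L. Pillaud-Vivien, and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939, 2022.

B. Bowman and G. Montúfar. Spectral bias outside the training set for deep networks in the kernel regime. arXiv:2206.02927, 2022.

L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

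F. Dai and Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.

B. L. Edelman, S. Goel, S. Kakade, E. Malach, and C. Zhang. Pareto frontiers in neural feature learning: Data, compute, width, and luck. arXiv:2309.03800, 2023.

D. Holzmüller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR*, 2022.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

D. Kunin et al. Alternating gradient flows: A theory of feature learning in two-layer neural networks. arXiv:2506.06489, 2025.

H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 2001.

E. Nichani, Y. Bai, and J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. arXiv:2206.03688, 2022.

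P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

## APPENDIX CONTENTS

Appendix A treats the limiting kernel and the target. Appendix B proves estimates on the sphere. Appendix C controls all neurons except those with very short weight vectors. Appendix D follows these remaining neurons and proves the main results.

Constants $C$ may depend on $y$, $d$ and a fixed horizon $\tau$. We write $A\lessapprox B$ if $A\le(\log m)^CB$ for all large $m$, with an exponent depending only on $y$ and $d$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to functions on $S$. For $G_g$ they are taken at $b=0$.

## A The limiting kernel and the target

### A.1 Range and spectrum

*Proof of Proposition 1.* The function $\mathbf 1\{\omega\cdot x>0\}-\frac12$ is odd and homogeneous of degree zero. The function $x\mathbf 1\{\omega\cdot x>0\}-\frac x2$ is even and homogeneous of degree one. Hence the components of $\phi_\omega$ lie in $V$, which gives the claim about ranges. Rotation invariance shows that $T_\infty$ preserves $V_\ell$ and is scalar there for $\ell\ge2$. By (2),

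$$\langle g,T_\infty g\rangle=\int_S\big(|G_g(\omega)|^2+d\,U_g(\omega)^2\big)\,d\omega .$$

Write $\mathcal DY=Y\omega+\nabla_SY$. For $Y\in\mathcal H_\ell$, parity and $\mathbb ER^2=d$ give

$$G_Y=(0,k_\ell Y)\quad(\ell\ge3\text{ odd}),\qquad G_{RY}=(d\sigma_\ell\,\mathcal DY,0)\quad(\ell\ge2\text{ even}).\tag{6}$$

The eigenvalues follow from $\|RY\|^2=d\|Y\|^2$ and $\int|\nabla_SY|^2=\ell(\ell+d-2)\int Y^2$.

For $\ell\le1$, both $k_\ell$ and $\sigma_\ell$ are nonzero. If $g\in V_\ell$ and $G_g=0$ on $S$, then $g$ is orthogonal to both $\mathcal H_\ell$ and $R\mathcal H_\ell$, so $g=0$. □

### A.2 Expansion at small bias

Let $\gamma$ denote the Gaussian density.

**Lemma 7.** *Let $k\ge2$, and suppose $g\gamma$ has weak derivatives up to order $k-1$ for which the right side below is finite. Then $U_g$ is $C^k$ on $\frac12\le|w|\le2$, and there*

$$|\nabla^kU_g|\le C\sum_{j\le k-1}\int|X|^k\,|\nabla^j(g\gamma)|\,dx .$$

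*Proof.* For smooth compactly supported $g$, the Hessian of $U_g$ is $|w|^{-1}$ times the integral of $XX^\top g\gamma$ over the hyperplane $v\cdot X=0$. Each further derivative in $v$ introduces a factor $X$ and, after integration by parts in the direction $w$, one derivative in $x$. The integral of $|h|$ over a hyperplane is at most $\int_{\mathbb R^d}|\nabla h|$. This gives the bound, and approximation gives the general case. □

The function $z$ is a finite sum of homogeneous functions of nonnegative degree that are smooth away from the origin. Its third derivatives are $O(|x|^{-3})$ near the origin, so Lemma 7 applies with $k=4$.

On $b=0$, both $U_z$ and $\partial_bU_z$ vanish because $z\perp V$. So does $\partial_b^2U_z$, because $z$ is odd. Taylor's theorem therefore gives, for $v=(w,b)$ with $|v-\omega|\le\beta\le\frac12$,

$$G_z(v)=\big(0,\,c(\omega)b^2\big)+O(\beta b^2),\qquad U_z(v)=\tfrac13c(\omega)b^3+O(\beta|b|^3).\tag{7}$$

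### A.3 The coefficients

*Proof of Proposition 2.* The part of $T_\infty p$ that is homogeneous of degree zero is $\int_S\mathbf 1\{\omega\cdot x>0\}s(\omega)\,d\omega$. It must equal $AY$. Since $s\in\mathcal H_\ell$, this gives $s=AY/k_\ell$.

Let $\varrho$ be the density of $u_1$, and let $P_\ell$ be the Gegenbauer polynomial normalized by $P_\ell(1)=1$. Put $k(h)=\int_h^\infty P_\ell\varrho$ and $g^\perp=g-A-BR$. The Funk–Hecke formula gives

$$\partial_bU_z(\omega,b)=\mathbb E\big[g^\perp(R)\,k(-b/R)\big]\,Y(\omega).$$

Integrating the equation $((1-h^2)\varrho P_\ell')'=-\ell(\ell+d-2)\varrho P_\ell$ over $[0,1]$ yields $k''(0)=-\ell(\ell+d-2)k_\ell$. Since $k'$ is Lipschitz and $\mathbb ER^{-2}<\infty$, we may differentiate twice under the expectation. This gives $c$.

We now use $\mathbb ER^{j+2}=(d+j)\mathbb ER^j$. A degree-3 Hermite target has the form $R^3Y_3+(R^3-(d+2)R)Y_1$, with $Y_\ell\in\mathcal H_\ell$.

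- For the first term, $A=\mathbb ER^3>0$ and $\mathbb E[g^\perp R^{-2}]=(1-\frac{d+1}{d-2})\mathbb ER<0$.
- For the second, $\mathbb Eg=-\mathbb ER$ and $\mathbb E[gR]=0$, so $A=-\mathbb ER/(1-(\mathbb ER)^2/d)<0$. The function $g^\perp$ is strictly convex and orthogonal to affine functions, so its signs are $+,-,+$. Subtracting from $R^{-2}$ its chord at the two zeros of $g^\perp$ gives a function with the same signs. Hence $\mathbb E[g^\perp R^{-2}]>0$.

For each term, $cs$ is thus a positive multiple of $Y_\ell^2$. Orthogonality of $Y_1$ and $Y_3$ gives $\int_Scs>0$ for their sum, and so $\nu>0$.

For $d=5$ we have $(\mathbb ER)^2=128/(9\pi)$. The two orthogonal terms have missing fractions

$$1-\frac{36(\mathbb ER)^2}{315}\approx0.483,\qquad1-\frac{(\mathbb ER)^2}{70\,(1-(\mathbb ER)^2/5)}\approx0.316 .$$

Finally, for $g=(d+4)R^3-R^5$ and $\ell=3$, we have $A=\mathbb ER^3>0$ and $\mathbb E[g^\perp R^{-2}]=(3-\frac{d+1}{d-2})\mathbb ER>0$. Hence $cs\le0$. □

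### A.4 Critical values

**Lemma 8.** *The restriction of $U_z$ to the unit sphere of $\mathbb R^{d+1}$ has finitely many critical values.*

*Proof.* We use the theorem of Speissegger (1999) that the Pfaffian closure of the real field is o-minimal. In this structure, every solution on an interval of an equation $h'=F(b,h)$, with $F$ definable and $C^1$, is definable.

The function $z$ is a finite sum of polynomials multiplied by powers $|x|^{-j}$. For $b>0$, polar coordinates on the hyperplane $\omega\cdot x=-b$ express $\partial_b^2U_z(\omega,b)$ as a finite sum of polynomials in $(\omega,b)$ multiplied by functions $e^{-b^2/2}I_{j,n}(b)$, where

$$I_{j,n}(b)=\int_0^\infty(b^2+r^2)^{-j/2}r^ne^{-r^2/2}\,dr .$$

Substituting $r^2=b^2t$ shows that $I_{j,n}$ is a multiple of a power of $b$ times Tricomi's confluent hypergeometric function at $b^2/2$. It is therefore a positive solution of a second-order linear equation with rational coefficients. Its logarithmic derivative solves a Riccati equation. Consequently $I_{j,n}$ is definable, and so are the iterated antiderivatives in $b$ of the terms above.

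Since $z$ is orthogonal to affine functions, $U_z$ and $\partial_bU_z$ vanish as $b\to\infty$. Integrating twice shows that $U_z$ is definable for $b>0$. Also $U_z(w,-b)=-U_z(w,b)$ and $U_z(0,b)=0$, so $U_z$ is definable on the whole sphere. Its critical set is then a finite union of connected $C^1$ cells, and $U_z$ is constant on each. □

## B Estimates on the sphere

### B.1 Scales and the initialization event

Set

$$\zeta=m^{-1/d^2},\qquad L=\zeta\,m^{1/d}.$$

We will use the relations

$$HL^{-d}=m^{-1/d},\qquad\frac{HL^2}m=\zeta^2,\qquad\frac L{\sqrt H}\le\zeta,\qquad\frac{\sqrt L\,H}{\sqrt m}\le\zeta\sqrt H.\tag{8}$$

Call neuron $i$ *exceptional* if $\rho_i<m^{-1/d}\log^4m$. Let $\mathcal E$ be the set of exceptional neurons and let $\mathcal B$, the *bulk*, be its complement. Partition $S$ into cells of diameter at most $m^{-1/d}$ and measure at least $m^{-(d-1)/d}/C$. Let $\Omega_m$ be the event on which the following hold.

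1. We have $\max_i|\theta_i(0)|^2\le C\log m$, $\ \frac1m\sum_i(|\theta_i(0)|^2+\rho_i^{-2})\le C$, and $\min_i\rho_i\ge m^{-1/d}/\log m$.
2. We have $|\mathcal E|\le(\log m)^{4d+1}$, and $|a_i^0|\ge(\log m)^{-4d-1}$ for all $i\in\mathcal E$.
3. For each cell $Q$ and each choice of weights $n_i\in\{1,(a_i^0)^2,\rho_i^2\}$,
$$\Big|\frac1m\sum_{i\in\mathcal B,\ \omega_i\in Q}n_i-|Q|\,\mathbb En_1\Big|\le\zeta|Q|.$$
4. We have $\|T_0-T_\infty\|_{\rm op}\lessapprox m^{-1/2}$ and $\big\||X|\,N\big\|\lessapprox m^{-1/2}$, where
$$N(x)=\tfrac1m\,\#\{i:|w_i(0)\cdot x|\le m^{-1/2}(\log m)^3|X|\}.$$

Then $\mathbb P(\Omega_m)\to1$. Items 1 and 2 follow from Gaussian tails, the law of large numbers, Markov's inequality and $\mathbb P(\rho_1\le r)\le Cr^d$. In item 3, Bernstein's inequality gives failure probability at most $2\exp(-\zeta^2m^{1/d}/C)$ per cell, and omitting $\mathcal E$ changes the sum by $\lessapprox1/m$.

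Item 4 follows from second moments. The operator $T_0$ is an average of independent operators with square-integrable Hilbert–Schmidt norms. The variable $mN(x)$ is binomial with success probability $\lessapprox m^{-1/2}|X|/|x|$.

### B.2 Localization

Let $Z_\ell$ be the reproducing kernel of $\mathcal H_\ell$. We use the following standard estimate (Dai & Xu, 2013, Section 2.6). If $\eta$ is smooth on $[0,\infty)$, constant on $[0,\frac12]$ and zero on $[2,\infty)$, then for $N\ge1$, $j\le2$ and every $n$,

$$\Big|\nabla^j\sum_\ell\eta(\ell/N)Z_\ell(\omega\cdot\omega')\Big|\le CN^{d-1+j}(1+N|\omega-\omega'|)^{-n}.\tag{9}$$

The derivatives are tangential and may act on either variable. The constant depends on $d$, $n$ and bounds for finitely many derivatives of $\eta$.

Fix a smooth function $0\le\chi\le1$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Let $\Pi$ multiply angular degree $\ell$ by $\chi(\ell/L)$. It acts on functions on $S$, and on functions of $x$ at each fixed radius. It is a self-adjoint contraction that preserves $V$ and commutes with $T_\infty$.

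**Lemma 9.** *The following hold for large $m$.*

*(a) If $|v-\omega|\le\beta\le\frac12$, then $\|\Pi(\phi_v-\phi_\omega)\|\le C\sqrt L\,\beta$.*

*(b) Let $v=(\omega,b)$ and $v'=(\omega',b')$ with $|b|,|b'|\le1$, and let $\vartheta=\sqrt{1-(\omega\cdot\omega')^2}$. Then*
$$\big|\langle\phi_v,(I-\Pi)\phi_{v'}^\top\rangle\big|\le CL^{-1}(1+L\vartheta)^{-d}.$$

*(c) There is a function $k(t)$ with $\int_0^{\tau H}k\le C\log m$ such that, for all $\omega_0\in S$ and $t\le\tau H$, every component $\psi$ of $e^{-t\Pi T_\infty}\Pi\phi_{\omega_0}$ satisfies $\|\psi\|\le1$ and $\|G_\psi\|_1\le k(t)$.*

*(d) On $\Omega_m$, every spherical polynomial $g$ of degree at most $5L$ satisfies, for the weights in item 3,*
$$\Big|\frac1m\sum_{i\in\mathcal B}n_ig(\omega_i)-\mathbb En_1\int_Sg\Big|\le C\zeta\|g\|_1,\qquad\frac1m\sum_{i\in\mathcal B}|g(\omega_i)|\le C\|g\|_1 .$$

*(e) On $\Omega_m$, suppose $|v_i/\rho_i-\omega_i|\le\beta_i\le H^{-1/2}$ for $i\in\mathcal B$. If $\psi\in V$ has angular degree at most $2L$, then*
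$$\frac1m\sum_{i\in\mathcal B}|G_\psi(v_i)-G_\psi(\omega_i)|\le C\zeta\|G_\psi\|_1+CL^2\|\psi\|\,\frac1m\sum_{i\in\mathcal B}\beta_i^2 .$$

*Proof of (a).* At radius $R$, the difference is bounded by $|X|$ and supported on the band $|\omega\cdot u|\le h$, where $h=\beta|X|/R$. By (9), its image under $\Pi$ has $L^1(S)$ norm at most $C|X|h$ and supremum at most $C|X|Lh$. Multiply these bounds and use $\mathbb E[|X|^4/R^2]<\infty$. □

*Proof of (b).* Let $g$ be a component of $\phi_{v'}$. The Funk–Hecke formula gives $U_{\Pi g}(\cdot,b)=\Pi U_g(\cdot,b)$. Moreover, $\Pi$ commutes with $\partial_b$ and with the rotation fields $D_{jk}=w_j\partial_{w_k}-w_k\partial_{w_j}$. By homogeneity, the components of $G_g(\omega,b)$ are combinations of $U_g$, $\partial_bU_g$ and $D_{jk}U_g$ with polynomial coefficients in $(\omega,b)$, and conversely. It suffices to bound $(I-\Pi)\varphi$ when $\varphi$ is one of these scalar functions of $\omega$.

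A first derivative of $G_g$ is the integral of a polynomial times $\gamma$ over the half-hyperplane

$$\{\omega\cdot x=-b,\ n\cdot x>-h\},\qquad n=\frac{\omega'-(\omega\cdot\omega')\omega}\vartheta,\quad h=\frac{b'-(\omega\cdot\omega')b}\vartheta .$$

This integral has bounded derivatives of all orders in $(\omega,n,h)$, and those involving $h$ decay rapidly in $|h|$. Also $|\nabla_\omega^jn|\le C\vartheta^{-j}$ and $|\nabla_\omega^jh|\le C\vartheta^{-j}(1+|h|)$. Thus $\varphi$ is uniformly Lipschitz, and $|\nabla^j\varphi|\le C_j\vartheta^{1-j}$ for $j\ge1$.

The Lipschitz bound and (9) give $|(I-\Pi)\varphi|\le C/L$. For the decay, let $\varphi_d$ be the Taylor polynomial of degree $d$ at $\omega$, in the coordinates given by orthogonal projection onto the tangent plane. Then

$$|\varphi(\xi)-\varphi_d(\xi)|\le C\vartheta^{-d}|\xi-\omega|^{d+1}\qquad(\xi\in S).$$

For $|\xi-\omega|\le\vartheta/4$ this is Taylor's theorem. Otherwise it follows by bounding $\varphi(\xi)-\varphi(\omega)$ and each nonconstant Taylor term separately. Since $\Pi\varphi_d=\varphi_d$, estimate (9) gives $|(I-\Pi)\varphi(\omega)|\le C\vartheta^{-d}L^{-d-1}$. □

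*Proof of (c).* The bound on $\|\psi\|$ is immediate. The vectors $G_\psi(\omega)$ are the rows of the matrix $\langle e^{-t\Pi T_\infty}\Pi\phi_{\omega_0},\phi_\omega^\top\rangle$. By Proposition 1, any fixed finite set of degrees contributes $O(e^{-t/C})$.

Write $\chi_\ell=\chi(\ell/L)$. By (6), the remaining bias entry and weight block are

$$\sum_{\ell\text{ odd}}\chi_\ell k_\ell^2e^{-t\chi_\ell\lambda_\ell}Z_\ell(\omega_0\cdot\omega),\qquad\mathcal D_{\omega_0}\mathcal D_\omega^\top\sum_{\ell\text{ even}}\chi_\ell\,d\sigma_\ell^2e^{-t\chi_\ell\lambda_\ell}Z_\ell(\omega_0\cdot\omega).$$

For each parity, extend the coefficients to real $\ell$ using (3). By Stirling's formula, $k_\ell^2$ and $\lambda_\ell$ have order $\ell^{-d}$, and $\sigma_\ell^2$ has order $\ell^{-d-2}$. Each derivative in $\ell$ gains a factor $O(1/\ell)$.

Insert a smooth dyadic partition of unity in $\ell$. On the piece $\ell\asymp N$, the two coefficients and each of their derivatives in $\ell/N$ are bounded by constant multiples of

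$$N^{-d}e^{-tN^{-d}/C}\qquad\text{and}\qquad N^{-d-2}e^{-tN^{-d}/C},$$

respectively. This also holds on pieces where $\chi_\ell\ne1$, since $tN^{-d}=o(1)$ there by (8). The restriction to one parity is obtained by symmetrizing or antisymmetrizing in $\omega$.

By (9), each piece therefore has $L^1$ norm at most $CN^{-d}e^{-tN^{-d}/C}$. Its time integral is bounded, and there are $O(\log m)$ pieces. □

*Proof of (d).* This is a Marcinkiewicz–Zygmund argument, as in Mhaskar et al. (2001). Reproducing $g$ by the kernel in (9) with $\eta=\chi$ and $N=5L$ gives

$$\int_S\sup_{|\omega'-\omega|\le1/L}|\nabla_Sg(\omega')|\,d\omega\le CL\|g\|_1.\tag{10}$$

Hence $\sum_Q|Q|\operatorname{osc}_Qg\le CLm^{-1/d}\|g\|_1=C\zeta\|g\|_1$. Replace $g$ by its mean on each cell and apply item 3. The same argument applies to $|g|$. □

*Proof of (e).* Write $\psi=\psi_0(u)+R\psi_1(u)$, where $\|\psi_0\|+\|\psi_1\|\le C\|\psi\|$. Each angular derivative costs a factor $CL$ in $L^2$. Lemma 7 then gives $|\nabla^3U_\psi|\le CL^2\|\psi\|$.

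We claim that the Hessian at $b=0$ is a matrix of spherical polynomials of degree at most $2L+2$, with

$$\|\nabla^2U_\psi\|_1\le CL\|G_\psi\|_1.$$

Every entry other than $\partial_b^2U_\psi$ is a tangential derivative of $G_\psi$, so (10) applies to it. At $(\omega,0)$, the quantities $\partial_b^2U_\psi$ and $\Delta_wU_\psi$ are the integrals of $\psi\gamma$ and $|x|^2\psi\gamma$ over $\omega^\perp$. Only the even part of $\psi$ contributes. That part is a constant $A_0$ plus a function homogeneous of degree one. Radial integration gives

$$d\,\partial_b^2U_\psi=\Delta_wU_\psi+A_0/\sqrt{2\pi}.$$

The number $A_0$ is a fixed linear combination of $\langle\psi,1\rangle$ and $\langle\psi,R\rangle$. These are multiples of $\int_S\partial_bU_\psi$ and $\int_SU_\psi$, so $|A_0|\le C\|G_\psi\|_1$. This proves the claim.

Now expand $G_\psi(v_i/\rho_i)$ to first order at $\omega_i$. Bound the linear term by (d) and $L/\sqrt H\le\zeta$, and the remainder by the third-derivative estimate. □

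## C Control of the bulk

Set

$$\delta_t=Py-f_t,\qquad\bar\delta_t=e^{-tT_\infty}Py,\qquad\kappa_i(t)=\int_0^t|F_i(r)|\,dr .$$

Then $e_t=z+\delta_t$, $\ f_t-\bar f_t=\bar\delta_t-\delta_t$, $\ \|\bar\delta_t\|\le Ce^{-t/C}$, and

$$\mathcal L(t)=\mathcal L_{\rm fr}+\tfrac12\|\delta_t\|^2-\langle z,f_t\rangle.\tag{11}$$

Call a time $\bar t\le\tau H$ *admissible* if

$$\kappa_i(\bar t)\le\sqrt m\quad\text{and}\quad\int_0^{\bar t}\kappa_i(t)\,dt\le H\log^2m\qquad\text{for all }i\in\mathcal E.\tag{12}$$

**Proposition 10** (Uniform force estimate). *On $\Omega_m$, for large $m$, the following hold on every interval $[0,\bar t]$ with $\bar t$ admissible.*

*(i) $\kappa_i\le C$ for all $i\in\mathcal B$.*

*(ii) $\|\delta_t-\bar\delta_t\|^2+|\langle z,f_t\rangle|\lessapprox\big(1+\sum_{i\in\mathcal E}\kappa_i(t)\big)/m$.*

*(iii) There are nonnegative functions $\alpha_0,\alpha_1$, with $\int_0^{\bar t}\alpha_0\le C(\log m)^{-3}$ and $\int_0^{\bar t}\alpha_1\lessapprox\zeta\sqrt H$, such that*
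$$|G_{\delta_t}(v)-G_{\bar\delta_t}(\omega)|\le\alpha_0(t)+\alpha_1(t)|v-\omega|\qquad\text{whenever }\omega\in S,\ |v-\omega|\le\tfrac12 .$$

*Proof.* We may assume $\kappa_i\le\log m$ for all $i\in\mathcal B$. The conclusion (i) improves this bound, so continuity removes the assumption. Time integrals without limits are over $[0,\bar t]$.

By (1), $|\dot\theta_i|\le|\theta_i||F_i|/\sqrt m$. Hence every neuron satisfies $|\theta_i|^2\le C\log m$. Bulk neurons satisfy

$$\beta_i:=|v_i/\rho_i-\omega_i|\le\frac{C(\log m)^{3/2}}{\rho_i\sqrt m}\le\frac{C(\log m)^{-5/2}}{\sqrt H},\qquad\frac1m\sum_{i\in\mathcal B}\beta_i^2\lessapprox\frac1m.\tag{13}$$

Split $f=f^{\mathcal B}+f^{\mathcal E}$ according to the two sets of neurons. By (2) and (12),

$$\|f_t^{\mathcal E}\|\lessapprox\frac1m\sum_{i\in\mathcal E}\kappa_i(t),\qquad\int\|f^{\mathcal E}_t\|\,dt\lessapprox m^{-2/d}.\tag{14}$$

*Step 1: the residual in $L^2$.* Let $t_\circ=\log^2m$ and $\bar e_t=z+\bar\delta_t$. We have

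$$\partial_t(e-\bar e)=-T_t(e-\bar e)-(T_t-T_\infty)\bar e .$$

Since $T_t$ is positive semidefinite, $\|\delta_t-\bar\delta_t\|\le\int_0^t\|(T_r-T_\infty)\bar e_r\|\,dr$.

Before $t_\circ$, every neuron moves by at most $m^{-1/2}\log^3m$, because $|F_i|\le\|y\|$. So the fraction of indicators that have changed at $x$ is at most $N(x)$. Lemma 7 shows that $G_{\bar e_t}$ is uniformly Lipschitz near $S$. Comparing the sums in (2) term by term gives

$$|(T_t-T_0)\bar e_t(x)|\lessapprox|X|\big(N(x)+m^{-1/2}\big).$$

Item 4 now yields $\|\delta_t-\bar\delta_t\|\lessapprox m^{-1/2}$ for $t\le t_\circ$.

At every time, (7) and (13) give

$$|\langle z,f^{\mathcal B}_t\rangle|\le m^{-1/2}\sum_{i\in\mathcal B}|a_iU_z(v_i)|\lessapprox m^{-2}\sum_i\rho_i^{-2}\lessapprox m^{-1}.$$

For $t\ge t_\circ$, monotonicity of the loss and (11) give

$$\|\delta_t\|^2\le\|\delta_{t_\circ}\|^2+2|\langle z,f_t\rangle|+2|\langle z,f_{t_\circ}\rangle|.$$

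Together with (14), and $\|\bar\delta_t\|\le1/m$ for $t\ge t_\circ$, this proves (ii). Cauchy–Schwarz and (12) then give

$$\int\|\delta_t\|\,dt\lessapprox H/\sqrt m.\tag{15}$$

*Step 2: high angular degrees.* For large $m$ we have $\Pi Py=Py$, so $(I-\Pi)\delta=-(I-\Pi)f$. The bulk output is

$$f_t^{\mathcal B}=\frac1m\sum_{i\in\mathcal B}\int_0^t\phi_{v_i}^\top M_iF_i\,dr .$$

Bulk directions move by less than $1/L$. Lemma 9(b) and the cell counts in item 3 therefore show that, for every $v$ within distance $\frac12$ of $S$,

$$|G_{(I-\Pi)\delta_t}(v)|\le h(t),\qquad h(t)\lessapprox L^{-d}+\|f_t^{\mathcal E}\|.$$

Here we used $\int_S(1+L\vartheta)^{-d}\le CL^{-(d-1)}$. By (8) and (14), $\int h\lessapprox m^{-1/d}$.

Put $q_t=\Pi\delta_t$ and $\alpha_1(t)=C\sqrt L\|\delta_t\|$. Lemma 9(a) gives

$$|G_{\delta_t}(v)-G_{q_t}(\omega)|\le h(t)+\alpha_1(t)|v-\omega|.\tag{16}$$

By (15) and (8), $\int\alpha_1\lessapprox\zeta\sqrt H$. Combining (16), (7) and (13), we obtain a function $W$ such that

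$$|F_i-G_{q_t}(\omega_i)|\le W(t)\quad(i\in\mathcal B),\qquad\int W\le C(\log m)^{-5}.\tag{17}$$

*Step 3: low angular degrees.* Let $D(t)=\|G_{q_t-\bar\delta_t}\|_\infty$ and $Q(t)=\|G_{q_t}\|_\infty$, so that $Q\le D+Ce^{-t/C}$. Put $A=\Pi T_\infty$. Then

$$\partial_t(q-\bar\delta)=-A(q-\bar\delta)-\Pi(\dot f^{\mathcal B}-T_\infty q)-\Pi\dot f^{\mathcal E},\qquad q_0=\bar\delta_0.\tag{18}$$

For $\psi\in V$ of degree at most $2L$ with $\|\psi\|\le1$, decompose

$$\begin{aligned}\langle\psi,\dot f^{\mathcal B}-T_\infty q\rangle={}&\frac1m\sum_{i\in\mathcal B}\big(G_\psi(v_i)-G_\psi(\omega_i)\big)^\top M_i(t)F_i\\&+\frac1m\sum_{i\in\mathcal B}G_\psi(\omega_i)^\top\big(M_i(t)F_i-M_i(0)G_q(\omega_i)\big)\\&+\frac1m\sum_{i\in\mathcal B}G_\psi(\omega_i)^\top M_i(0)G_q(\omega_i)-\langle\psi,T_\infty q\rangle .\end{aligned}$$

We bound the three lines separately.

- By Lemma 9(e) and (13), the first is $\lessapprox(\zeta\|G_\psi\|_1+L^2/m)(Q+W)$.
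- We have $|M_i|\le C\log m$ and $|M_i(t)-M_i(0)|\lessapprox m^{-1/2}$. By Lemma 9(d) and (17), the second is at most $C\|G_\psi\|_1(W\log m+\zeta Q)$.
- Apply Lemma 9(d) to the polynomials $G_\psi\cdot G_q$ and $U_\psi U_q$. The third is at most $C\zeta\|G_\psi\|_1Q$.

In Duhamel's formula for (18), integration by parts turns the exceptional term into

$$\int_0^te^{-(t-r)A}\Pi\dot f_r^{\mathcal E}\,dr=\Pi f_t^{\mathcal E}-\int_0^tAe^{-(t-r)A}\Pi f_r^{\mathcal E}\,dr .$$

Since $\|Ae^{-tA}\|_{\rm op}\le C/(1+t)$, the time integral of its norm is $\lessapprox m^{-2/d}$ by (14).

Now pair Duhamel's formula with $\phi_{\omega_0}$. The resulting test functions are those of Lemma 9(c). Take the supremum over $\omega_0$ and integrate in time, using $\int k\le C\log m$ and $HL^2/m=\zeta^2$. This gives

$$\int D\le C\log^2m\int W+\zeta(\log m)^C\Big(1+\int D\Big).$$

Thus $\int D\le C(\log m)^{-3}$. Estimate (16) proves (iii) with $\alpha_0=D+h$. Finally, $\kappa_i\le\int(Q+W)\le C$ for $i\in\mathcal B$, which is (i). □

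The time $t_\circ$ is always admissible for large $m$. By (ii), (11) and monotonicity of the loss, on $\Omega_m$ we have

$$\mathcal L(t)\le\mathcal L_{\rm fr}+(\log m)^C/m\qquad\text{for all }t\ge t_\circ.\tag{19}$$

## D The exceptional neurons

### D.1 Extreme values

As $r\to0$, $\mathbb P(\rho_1\le r)\sim r^d/(2^{d/2}\Gamma(\frac d2+1))$, and this expression is an upper bound for every $r$. Also $\mathbb E|a_1^0|^d=2^{d/2}\Gamma(\frac{d+1}2)/\sqrt\pi$. Independence and dominated convergence give

$$m\,\mathbb P(t_1\le\tau H)=m\,\mathbb P\Big(\rho_1\le m^{-1/d}|a_1^0|\big(\tau c(\omega_1)s(\omega_1)\big)_+^{1/2}\Big)\to\nu\tau^{d/2}.\tag{20}$$

The points $t_i/H$ therefore converge to a Poisson process whose mean measure gives mass $\nu\tau^{d/2}$ to $[0,\tau]$.

Put

$$\xi_i=\frac{(a_i^0)^2H}{m\rho_i^2},$$

so that $t_i/H=1/(\xi_ic(\omega_i)s(\omega_i))$ whenever $t_i$ is finite. The same calculation shows that $\max_i\xi_i$ is tight. At the cost of an arbitrarily small probability, we work on $\Omega_m\cap\{\max_i\xi_i\le\Xi\}$ for a fixed $\Xi$. Constants may now depend on $\Xi$ and $\varepsilon$, unless stated otherwise.

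### D.2 The scalar equation

Fix $i\in\mathcal E$ and drop its index. Write $c=c(\omega)$ and $s=s(\omega)$, and define

$$K(t)=\frac{\sqrt m\,b(t)}{a^0},\qquad I(t)=\frac\xi H\int_0^tK^2\,dr,\qquad\beta(t)=2\kappa(t)\sqrt{\xi/H}.$$

Consider an admissible interval on which $\beta\le\frac12$. Conservation of $a^2-|v|^2$, item 2 and a continuity argument give $a(t)/a^0=1+o(1)$ and $|v/\rho-\omega|\le\beta$. Note that $(b/\rho)^2=\xi K^2/H$.

Integrate $F=G_z(v)+G_\delta(v)$ using (7) and Proposition 10(iii). The error from (iii) is at most $\int\alpha_0+\beta\int\alpha_1=o(1+\kappa)$. We obtain

$$\kappa\le C(1+I),\qquad|K|\le2\kappa,\qquad|K-s_t-cI|\le\big(C\beta+o(1)\big)(1+I),\tag{21}$$

uniformly over $i\in\mathcal E$, where

$$s_t=\int_0^t\langle\bar\delta_r,\mathbf 1\{\omega\cdot x>0\}\rangle\,dr=s+O(e^{-t/C}).$$

While $I$ is bounded by a fixed constant, $\beta=o(1)$. In the variable $r=\xi t/H\in[0,\Xi\tau]$, equation (21) then reads

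$$\frac{dI}{dr}=\big(s+cI+o(1)\big)^2,$$

except on an initial interval of length $o(1)$, where the derivative is bounded. Grönwall's inequality shows that

$$I=\frac{s^2r}{1-csr}+o(1),\tag{22}$$

uniformly at admissible times at which $1-csr$ exceeds a fixed positive number.

*Proof of Theorem 3.* For $t\le\min\{\tau H,(1-\varepsilon)t_*\}$, every exceptional neuron has $1-csr\ge\varepsilon$. By (21) and (22), all $\kappa_i$ are bounded as long as the time is admissible. Both inequalities in (12) are then strict, so by continuity the whole interval is admissible. Proposition 10(ii) gives the theorem. □

### D.3 The escape

*Proof of Theorem 4.* We have $\bar f_t\in V$. Theorem 3 therefore gives $\mathcal T_\eta>\min\{\tau H,(1-\varepsilon)t_*\}$ with probability tending to one. If $\nu=0$, then $t_*=\infty$, which proves (b).

Suppose $\nu>0$. By (20), choosing $\tau$ large and $\varepsilon\le\frac14$ small makes the limiting probability of

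$$t_*\le\tau H/2,\qquad t_{(2)}\ge(1+4\varepsilon)t_*$$

arbitrarily close to one. We work on this event. Bulk neurons have $t_i/H\to\infty$, so the neuron attaining $t_*$ is exceptional. Call it the *trigger*, and let unindexed quantities refer to it.

The trigger satisfies $\xi cs\ge2/\tau$ and $\xi\le\Xi$. Hence $\xi$, $|c|$, $|s|$ and $t_*/H$ are bounded above and away from zero. By (22), all other exceptional neurons have bounded $\kappa_i$ at admissible times up to $(1+2\varepsilon)t_*$. It remains to check (12) for the trigger, which we do in Steps 1 and 2.

*Step 1: the bias becomes comparable to the weight.* Fix a small $\beta_0>0$ and then a large $M$. By (21), whenever $\beta\le\beta_0$ and $I\ge M$,

$$\operatorname{sgn}(c)\,K\ge\frac{|c|}2I,\qquad\dot I\ge\frac{\xi c^2}{4H}I^2.\tag{23}$$

By (22), $I$ reaches $M$ before $t_*$. By (23) and $|K|\le2\kappa$, the quantity $\beta$ then reaches $\beta_0$ within a further time $4H/(\xi c^2M)$. For large $M$ this happens at a time $t'\le(1+\varepsilon/2)t_*$.

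Until then $\kappa+I\le C\sqrt H$. Changing variables by (23) gives

$$\int_0^{t'}\kappa\,dt\le CH+CH\int_M^{C\sqrt H}\frac{dI}I\le CH\log m .$$

The same bounds hold on every admissible initial part of $[0,t']$. Thus (12) stays strict, and $t'$ is admissible.

At $t'$, (21) and (23) give $|K|\ge\kappa/C$. So $|b|/\rho$ is bounded away from zero, and $a^0bc>0$. Put $\hat v=v/|v|$ and $\Phi=\operatorname{sgn}(a^0)U_z$. For $\beta_0$ small enough, (7) gives $\Phi(\hat v(t'))\ge h_1$, where $h_1>0$ is independent of $m$.

*Step 2: the direction reaches a fixed level.* By Lemma 8, choose $h_0>0$, depending only on $y$ and $d$, so that $U_z$ has no critical point on the unit sphere with $0<|U_z|\le h_0$. Introduce the time variable $r$ with $dr=|a|\,dt/(\sqrt m|v|)$. By (1),

$$\Big|\frac{d\hat v}{dr}-\nabla_{\rm tan}\Phi(\hat v)\Big|\le\|\delta_t\|,\qquad\Big|\frac{d\log|v|}{dr}\Big|\le\|y\|,\tag{24}$$

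as long as $a$ keeps its sign. At admissible times after $t'$, Proposition 10(ii) gives $\|\delta_t\|=o(1)$. The tangential gradient of $\Phi$ is bounded away from zero on $\{h_1\le\Phi\le h_0\}$. Hence $\Phi(\hat v)$ is at least $h_0$ after a bounded interval of $r$.

During this interval $|v|$ remains comparable to $\rho$, and $a/a^0=1+o(1)$ by conservation. The elapsed time is $O(\sqrt m\rho/|a^0|)=O(\sqrt H)$. So $\kappa$ remains $O(\sqrt H)$, and $\int\kappa$ increases by $O(H)$. Condition (12) again stays strict. We obtain an admissible time $t''=t'+O(\sqrt H)$ with

$$\Phi(\hat v(t''))\ge h_0,\qquad\|\delta_{t''}\|=o(1).$$

*Step 3: the output leaves the kernel prediction.* Admissibility is no longer needed. Let $\delta_*>0$ be half the smaller of $h_0$ and the minimum of $|\nabla_{\rm tan}U_z|$ on $\{|U_z|=h_0\}$. This number, and all constants in this step, depend only on $y$ and $d$.

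As long as $\|\delta_t\|\le\delta_*$, (24) prevents $\hat v$ from leaving $\{\Phi\ge h_0\}$. Both $|a|$ and $|v|$ then increase, and (1) gives

$$\frac d{dt}\big(|a|+|v|\big)\ge\frac{h_0}{2\sqrt m}\big(|a|+|v|\big).$$

At $t''$, this sum is at least a negative power of $\log m$. On the other hand, $|\theta(t)|\le|\theta(0)|+\sqrt{t\mathcal L(0)}\le C\sqrt m$ for $t\le\tau H$. Exponential growth therefore cannot last longer than $C\sqrt m\log m$. There is a time

$$t'''\le t''+C\sqrt m\log m\qquad\text{with}\qquad\|\delta_{t'''}\|=\delta_*.$$

Since $d\ge5$, we have $\sqrt m\log m=o(H)$, and so $t'''\le(1+\varepsilon)t_*$. Equations (11) and (19) give

$$\langle z,f_{t'''}\rangle\ge\tfrac12\delta_*^2-o(1).$$

Thus $\mathcal T_\eta\le(1+\varepsilon)t_*$ for every $\eta\le\delta_*^2/4$. Together with the lower bound, this proves $\mathcal T_\eta/t_*\to1$. The Weibull limit follows from (20).

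Finally, $\|\dot f\|\le Cm^{-1/2}|\theta||\dot\theta|\le C|\dot\theta|$ and $\|f_{t'''}-f_{t''}\|\ge\delta_*/2$. By Cauchy–Schwarz,

$$\mathcal L(t'')-\mathcal L(t''')=\int_{t''}^{t'''}|\dot\theta|^2\,dt\ge\frac1{C\sqrt m\log m}.$$

Combining this with (19) and monotonicity proves the loss bound, after decreasing $\eta_0$ if necessary. □

### D.4 Consequences

*Proof of Corollary 5.* For (a), use the time $t''$. It exceeds $(1-\varepsilon)t_*$, because $\beta=o(1)$ until then. The function $U_z$ is Lipschitz and vanishes at $b=0$, so $|U_z(\hat v)|\ge h_0$ forces $|b|\ge\eta_0|v|$ after a further decrease of $\eta_0$. Every other neuron has bounded $\kappa_i$, and has therefore moved by $O(\sqrt{\log m/m})$.

For (b), the deleted neurons are exceptional with probability tending to one. Their removal leaves the bulk unchanged and alters $T_0$ by $\lessapprox1/m$. The preceding proofs thus apply with $t_{(k+1)}$ and $t_{(k+2)}$ in place of $t_*$ and $t_{(2)}$. By (20), $\nu(t_{(k+1)}/H)^{d/2}$ converges to the $(k+1)$-st point of a unit-rate Poisson process. □

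*Proof of Proposition 6.* Let $J_t$ be the Jacobian of the network, viewed as a map from parameters to $L^2$, so that $T_t=J_tJ_t^*$. An indicator can change only where $|w_i(0)\cdot x|\le|v_i(t)-v_i(0)||X|$. Hence

$$\|\phi_{v_i(t)}-\phi_{\omega_i}\|^2\le C|v_i(t)-v_i(0)|/\rho_i.$$

On $\Omega_m$, Cauchy–Schwarz and $|\theta(t)-\theta(0)|^2\le CH$ give

$$\|J_t-J_0\|_{\rm HS}^2\le\frac Cm\sum_i\Big(|\theta_i(t)-\theta_i(0)|^2+\frac{(a_i^0)^2}{\rho_i}|v_i(t)-v_i(0)|\Big)\lessapprox m^{-1/d}.$$

Both Jacobians have bounded norm. The claim follows from this estimate and item 4. □
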